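\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\Ap}{\mathscr{A}_p}
\newcommand{\Az}{\mathscr{A}_z}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}

\title{On Minimal Spectral Factors with a Continuum of Zeroes and Poles in Prescribed Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rational matrix spectrum has an essentially unique minimal spectral factor whose poles and zeroes avoid two prescribed unmixed regions. We ask what becomes of this factor when the matrix size tends to infinity, so that poles and zeroes fill two-dimensional sets which the regions cut through. We prove existence and uniqueness, among factors of full row rank, for every bounded spectrum of finite degree over a tracial von Neumann algebra and every pair of unmixed Borel regions. Uniqueness comes with an error bound independent of the size. For uniformly coercive spectra of bounded norm and degree that converge in $*$-distribution, the factors converge too, provided that the pole and zero distributions tend to those of the limit and that these give no mass to the boundaries of the regions. The main tool extracts from a bounded analytic function with nonzero determinant the zeroes lying in any Borel set. It also gives a short proof that Haagerup--Schultz invariant subspaces exist.
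\end{abstract}

\section{Introduction and problem definition}

A spectral factorization $\Phi=W^*W$ divides the poles and zeroes of $\Phi$, which are symmetric about the unit circle, between $W$ and $W^*$. Youla \cite{Youla} constructed, in continuous time, the factor that receives all the stable ones. Baggio and Ferrante \cite{BF1} allowed the poles of $W$ to avoid one region $\Ap$ and its zeroes another region $\Az$, each containing one point of every symmetric pair. In \cite{BF2} they proved that, among factors of least McMillan degree, the two regions determine $W$ up to a constant orthogonal matrix. They later parametrized all minimal factors \cite{BF3}; see \cite{ESS} for polynomial spectra.

The proof in \cite{BF2} removes one elementary all-pass factor at a time, so it needs finitely many poles and zeroes. Consider, however,
\begin{equation}\label{eq:ginibre}
\Phi_k(z)=(z-\rho X_k)^*(z-\rho X_k),\qquad 0<\rho<1/2,
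\end{equation}
where $X_k$ is $k\times k$ with independent centred complex Gaussian entries of variance $1/k$. As $k$ grows, the stable zeroes fill a disc. Let $\Az$ contain half of this disc. The zeroes to be reflected then come arbitrarily close to those to be kept, and in the limit no contour separates the two groups. Is there still a limiting factor with the prescribed regions? Is it unique? Do the matrix factors converge to it?

We answer these questions over a von Neumann algebra with a faithful normal tracial state. This setting includes matrices, their large-size limits, and spatially invariant systems on discrete groups. The McMillan degree becomes a real number, and poles and zeroes become measures.
\begin{itemize}
\item Theorem \ref{thm:main} gives existence and uniqueness of the minimal factor of full row rank for every bounded spectrum of finite degree and arbitrary unmixed Borel regions. Rank deficiency and zeroes on the circle are allowed. The theorem also bounds the distance from any other factor of finite degree by its misplaced poles, its misplaced zeroes and its excess degree. For matrices this is a quantitative form of \cite{BF2} with no dependence on the size.
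\item Theorem \ref{thm:limit} gives convergence of the factors, under uniform bounds, convergence of the spectra and of their poles and zeroes, and a null-boundary condition. It covers \eqref{eq:ginibre}.
\end{itemize}

For operator coefficients the classical result is Rosenblum's Fej\'er--Riesz theorem \cite{Ros,DR}, which provides the outer factor. The closest result that cuts through a continuous spectrum is due to Haagerup and Schultz \cite{HS}: the Brown measure of an element $x$ of a tracial algebra can be split along any Borel set by an invariant subspace. Proposition \ref{prop:split} extends this from the pencil $z-x$ to every bounded analytic function whose determinant is not identically zero. It is a tracial analogue of Potapov's extraction of Blaschke products \cite{Pot}. The finite-degree case, which suffices for Theorem \ref{thm:main}, could be deduced from \cite{HS}. We give an independent proof, in which the Szeg\H{o} formula \cite{Arv,Lab,BL1} takes the place of the free probability and quasi-normed integration used there.

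Some other ideas are borrowed. Describing spectral factors by shift-invariant subspaces belongs to geometric stochastic realization theory \cite{LP}. Passing from discs to Borel sets, and controlling Brown measures in an ultraproduct, both have precedents in \cite[\S7]{HS}.

{\noindent\bfseries Paper structure.} In \S II we attach measures to pairs of invariant subspaces and prove Proposition \ref{prop:split}. The two theorems are in \S III, and \S IV lists what remains open.

{\noindent\bfseries Notation.} The open unit disc is $\D$ and its boundary is $\T$. For $a\in\D$ and a positive measure $\nu$ on $\D$, put
\[
b_a(z):=\frac{z-a}{1-\bar az},\qquad g_\nu(a):=\int_\D\log|b_a|\,d\nu\le0 .
\]
A finite $\nu$ is determined by the values of $g_\nu$ almost everywhere.

Throughout, $\cR$ is a von Neumann algebra with a faithful normal tracial state $\tau$. The algebra $L^\infty:=L^\infty(\T)\bar\otimes\cR$ acts by left multiplication on $L^2:=L^2(\T)\otimes L^2(\cR,\tau)$, where $\T$ has mass one. Fourier coefficients are written $\hat F(j)$. The subspaces $H_+$ and $H_-$ of $L^2$ correspond to $j\ge0$ and $j<0$, with projections $P_\pm$, and $H^\infty:=L^\infty\cap H_+$. A unitary of $L^\infty$ is \emph{all-pass}, and it is \emph{inner} if it lies in $H^\infty$.

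The algebra $\cB:=B(L^2(\T))\bar\otimes\cR$ has the trace $\Tr:=\mathrm{tr}\otimes\tau$. A \emph{subspace} is a closed subspace $K\subset L^2$ invariant under right multiplication by $\cR$; equivalently, its projection $P_K$ is in $\cB$. We put $\dim K:=\Tr P_K$. For $X\in\cB$, $\rk X=\rk X^*$ is the dimension of the closure of the range. Closed sum and intersection are $\vee$ and $\wedge$.

\section{Preliminary results}

The Fuglede--Kadison determinant is $\Delta(x):=\exp\tau(\log|x|)=\inf_{\varepsilon>0}\Delta(x^*x+\varepsilon)^{1/2}$. We use three standard facts.
\begin{enumerate}[(F1)]
\item $\Delta$ is multiplicative, monotone on positive elements, and $\Delta(x^*)=\Delta(x)\le\|x\|_2$ \cite{FK,Arv}. By the infimum formula, it is upper semicontinuous under bounded strong convergence. If $\Delta(x)>0$, then $x$ has dense range. A contraction with $\Delta(x)=1$ is unitary.
\item If $F$ is analytic and $\cR$-valued, then $\log\Delta(F(z))$ is subharmonic or identically $-\infty$ \cite{Brown}. In the first case $\mu_F$ denotes its Riesz measure. The \emph{Brown measure} of $x$ is $\mu_{z-x}$. It is a probability measure on the spectrum of $x$, and $\log\Delta(a-x)=\int\log|a-w|\,d\mu_{z-x}(w)$.
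\item Let $\Delta_a$ be the determinant of $L^\infty$ for the trace given by $\tau$ and the Poisson measure of $a\in\D$. Then $\Delta(F(a))\le\Delta_a(F)$ for $F\in H^\infty$ (Jensen's inequality \cite{Arv,Lab}).
\end{enumerate}

\begin{Definition}
A subspace $L$ is \emph{invariant} if $zL\subset L$. It is then \emph{pure} if $\bigwedge_nz^nL=0$, and \emph{full} if $\bigvee_nz^{-n}L=L^2$. For subspaces $L,N$, let
\[
r(L,N):=\rk(P_N^\perp P_L)=\dim\big((L\vee N)\ominus N\big)=\dim\big(L\ominus(L\wedge N)\big).
\]
We write $\sL$ for the set of invariant $L$ with $r(L,H_+)+r(H_+,L)<\infty$.
\end{Definition}

Inserting $P_K+P_K^\perp$ between the two projections gives $r(L,N)\le r(L,K)+r(K,N)$. Since dimension is subadditive, $\sL$ is closed under $\vee$ and $\wedge$. The first part of the next lemma is a form of the Beurling--Lax theorem; see \cite{BL2}.

\begin{Lemma}\label{lem:beurling}
Let $L,N$ be invariant.
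\begin{enumerate}
\item If $L$ is pure and full, then $L=UH_+$ with $U$ all-pass.
\item Let $r(L,N)<\infty$. If $N$ is pure, so is $L$. If $L$ is full, so is $N$.
\end{enumerate}
In particular, every member of $\sL$ has the form $UH_+$.
\end{Lemma}

\begin{proof}
1) The projection $w$ onto $L\ominus zL$ satisfies $\sum_{n\in\mathbb Z}z^nwz^{-n}=1$. Its diagonal entries in the Fourier basis therefore add up to $1$. So $w$ has the same centre-valued trace as the projection $E_0$ onto the constants, and there is $v\in\cB$ with $v^*v=E_0$ and $vv^*=w$. The unitary $U:=\sum_nz^nvz^{-n}$ commutes with $z$, hence lies in $L^\infty$, and $UH_+=L$.

2) We have $\bigwedge_nz^nL=qL^2$ for a projection $q\in L^\infty$. Since $q$ commutes with $z$,
\[
\Tr(qP^\perp_{z^nN}q)\le\rk(P_N^\perp q)\le r(L,N).
\]
If $N$ is pure, letting $n\to\infty$ gives $\Tr q<\infty$. All diagonal entries of $q$ equal $\hat q(0)$, so $q=0$. For the second claim, apply the same argument to $N^\perp$, $L^\perp$ and $z^{-1}$.
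\end{proof}

\begin{Definition}
Let $N\subset L$ be invariant, with $K:=L\ominus N$ of finite dimension. We denote by $[L:N]$ the Brown measure of $P_KzP_K$ in the algebra $P_K\cB P_K$, scaled to have mass $\dim K$.
\end{Definition}

This measure is unchanged when both subspaces are multiplied by an all-pass function. It also has a stronger invariance property.

\begin{Lemma}\label{lem:quasi}
Let $L,N$ be invariant, $F\in L^\infty$ and $\rk(P_N^\perp FP_L)<\infty$. Put $K:=\{f\in L:Ff\in N\}$. Then $[N\vee FL:N]=[L:K]$.
\end{Lemma}

\begin{proof}
The operator $X:=P_N^\perp F$ maps $L\ominus K$ injectively onto a dense part of $(N\vee FL)\ominus N$. It intertwines the compressions $Z'$ and $Z$ of $z$ to these two spaces. By polar decomposition we may assume that $X,Z,Z'$ lie in one tracial algebra, that $X\ge0$ is injective, and that $XZ'=ZX$.

Fix $a\in\C$ and put $A:=a-Z$, $A':=a-Z'$, $X_\varepsilon:=(X^2+\varepsilon)^{1/2}$ and $A_\varepsilon:=X_\varepsilon^{-1}AX_\varepsilon$. As $\varepsilon\to0$,
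\[
A_\varepsilon A_\varepsilon^*=X_\varepsilon^{-1}\big(XA'A'^*X+\varepsilon AA^*\big)X_\varepsilon^{-1}\longrightarrow A'A'^*
\]
boundedly and strongly. Since $\Delta(A_\varepsilon)=\Delta(A)$, (F1) gives $\Delta(A')\ge\Delta(A)$. The relation $XA^*=A'^*X$ gives the reverse inequality. Hence the Brown measures agree.
\end{proof}

\begin{Lemma}\label{lem:inner}
Let $\Theta$ be inner and $K:=H_+\ominus\Theta H_+$. Then $\dim K<\infty$ if and only if there is a finite positive measure $\nu$ on $\D$ with
\begin{equation}\label{eq:pot}
\log\Delta(\Theta(a))=g_\nu(a),\qquad a\in\D .
\end{equation}
In that case $[H_+:\Theta H_+]=\nu$.
\end{Lemma}

\begin{proof}
Assume \eqref{eq:pot}. The mean of $g_\nu$ on $|a|=t$ is $\int\log\max(t,|w|)\,d\nu(w)\ge\nu(\D)\log t$. By (F1) and convexity of the exponential, $\sum_jt^{2j}\|\hat\Theta(j)\|_2^2\ge t^{2\nu(\D)}$. Subtract both sides from $1=\sum_j\|\hat\Theta(j)\|_2^2$, divide by $1-t^2$ and let $t\to1$. This gives
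\begin{equation}\label{eq:dimK}
\dim K=\Tr(P_+-\Theta P_+\Theta^*)=\sum_{j\ge1}j\|\hat\Theta(j)\|_2^2\le\nu(\D).
\end{equation}
The two equalities hold for every inner function.

Conversely, let $\dim K<\infty$ and $Z:=P_KzP_K$. Let $k_a$ be the normalized Szeg\H{o} kernel, and $E_a$ the projection onto $H_+\ominus b_aH_+=k_aL^2(\cR)$. We have
\begin{equation}\label{eq:kernel}
P_{\Theta H_+}(k_a\xi)=k_a\Theta\,\Theta(a)^*\xi,\qquad \xi\in L^2(\cR),
\end{equation}
so $E_aP_KE_a$ acts as $1-\Theta(a)\Theta(a)^*$. Since $K$ is invariant under the backward shift, we also have $P_KE_aP_K=P_K-b_a(Z)b_a(Z)^*$. The $n$-th powers of these two positive contractions have the same trace. Summing with weights $-1/(2n)$ yields
\[
\log\Delta(\Theta(a))=\Tr\big(P_K\log|b_a(Z)|\big)=\int\log|b_a|\,d[H_+:\Theta H_+],
\]
where the last step uses (F1) and (F2). Thus \eqref{eq:pot} holds with $\nu$ the restriction of $[H_+:\Theta H_+]$ to $\D$. By \eqref{eq:dimK}, no mass is left for $\T$.
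\end{proof}

For $L,N\in\sL$ we can now define measures on $\D$ by
\[
d(L,N):=[L\vee N:N]=[L:L\wedge N],\qquad \chi(L,N):=d(L,N)-d(N,L).
\]
The two expressions for $d$ agree by Lemma \ref{lem:quasi} with $F=1$. The mass of $d(L,N)$ is $r(L,N)$.

\begin{Lemma}\label{lem:calc}
Let $K,L,N\in\sL$. If $N\subset K\subset L$, then $[L:N]=[L:K]+[K:N]$. In general,
\begin{align}
d(L,N)&\le d(L,K)+d(K,N), & \chi(L,N)&=\chi(L,K)+\chi(K,N),\label{eq:tri}\\
d(L\vee K,N)&\le d(L,N)+d(K,N), & d(N,L\wedge K)&\le d(N,L)+d(N,K).\label{eq:sub}
\end{align}
\end{Lemma}

\begin{proof}
For nested subspaces write $L=UH_+$, $K=U\Theta H_+$ and $N=U\Theta\Theta'H_+$, with $\Theta,\Theta'$ inner. Additivity follows from Lemma \ref{lem:inner} and (F1). Consequently $d$ increases in its first argument and decreases in its second. Additivity also gives
\[
d(L\vee K,N)=d(L,K\vee N)+d(K,N),\qquad d(N,L\wedge K)=d(N,L)+d(N\wedge L,K),
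\]
and the three inequalities follow by monotonicity. Finally, $\chi(L,N)=[L:J]-[N:J]$ for every $J\in\sL$ contained in $L\wedge N$. Take $J=K\wedge L\wedge N$.
\end{proof}

The next lemma is the Szeg\H{o} formula for outer functions \cite{Arv,Lab,BL1}. We recall its short proof because the extraction of zeroes rests on it.

\begin{Lemma}\label{lem:outer}
If $O\in H^\infty$ and $OH_+$ is dense in $H_+$, then $\Delta(O(a))=\Delta_a(O)$ for all $a\in\D$.
\end{Lemma}

\begin{proof}
Composing with an automorphism of $\D$, we may take $a=0$. Let $x:=(O(0)^*O(0)+\varepsilon)^{-1/2}$ and $\eta>0$. By density there is an $\cR$-valued polynomial $q$ with $\|(O-O(0))x+zOq\|_2\le\eta$. By (F3) and (F1),
\[
\Delta_0(O)\Delta(x)\le\Delta_0\big(O\,(x+zq)\big)\le\|O(0)x\|_2+\eta\le1+\eta .
\]
Letting $\eta\to0$ and then $\varepsilon\to0$ gives $\Delta_0(O)\le\Delta(O(0))$. The opposite inequality is (F3).
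\end{proof}

\begin{Proposition}\label{prop:split}
Let $F\in H^\infty$ with $\Delta(F(z))\not\equiv0$ on $\D$, and let $B\subset\D$ be a Borel set. There is an inner function $\Theta$ such that
\[
\Theta^*F\in H^\infty\qquad\text{and}\qquad\log\Delta(\Theta(a))=\int_B\log|b_a|\,d\mu_F,\quad a\in\D.
\]
It is unique up to a constant unitary factor on the right.
\end{Proposition}

\begin{proof}
Let $\mathscr D$ be the lattice of those $N\in\sL$ with $FH_+\subset N\subset H_+$, and put $\nu_N:=[H_+:N]$. If $N=\Theta H_+\in\mathscr D$, then $F=\Theta F'$ with $F'\in H^\infty$. By Lemma \ref{lem:inner},
\begin{equation}\label{eq:div}
\mu_F=\nu_N+\mu_{F'}\ge\nu_N .
\end{equation}
Call a Borel set $B$ \emph{good} if some $N_B\in\mathscr D$ has $\nu_{N_B}=\mu_F|_B$.

\emph{Step 1: every open disc $\Omega$ with $\overline\Omega\subset\D$ is good.} Let $\varphi(z)=z_0+tz$ map $\D$ onto $\Omega$. The function $v:=\log\Delta(F\circ\varphi)$ is subharmonic near $\overline\D$, hence integrable on $\T$. Its Poisson integral at $a$ is $\log\Delta_a(F\circ\varphi)$, so $F\circ\varphi$ has dense range in $L^2$. The closure of $(F\circ\varphi)H_+$ is therefore pure and full. By Lemma \ref{lem:beurling},
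\[
F\circ\varphi=IO,\qquad I\text{ inner},\quad O\in H^\infty,\quad \overline{OH_+}=H_+ .
\]
By Lemma \ref{lem:outer}, $\log\Delta(O(a))$ is the Poisson integral of $v$; in particular it is harmonic. The Poisson--Jensen formula \cite[\S4.5]{Ran} says that $v$ is the sum of its Poisson integral and $g_\nu$, where $\nu$ is its Riesz measure on $\D$. Hence $\log\Delta(I(a))=g_\nu(a)$, and Lemma \ref{lem:inner} gives $\dim(H_+\ominus IH_+)=\nu(\D)=\mu_F(\Omega)$.

Define
\[
N:=\{f\in H_+:\ f\circ\varphi\in IH_+\}.
\]
This subspace is invariant and contains $FH_+$. It is the kernel on $H_+$ of the map $f\mapsto P^\perp_{IH_+}(f\circ\varphi)$, which belongs to $\cB$. Thus $N=\Theta H_+\in\mathscr D$ and
\begin{equation}\label{eq:mass}
\nu_N(\D)=\dim(H_+\ominus N)\le\mu_F(\Omega).
\end{equation}
Since $\Theta\in N$, we have $\Theta\circ\varphi=IG$ with $G\in H^\infty$. Writing $F=\Theta F'$, we get $O=G\,(F'\circ\varphi)$. The Riesz measure of $O$ vanishes, so $\mu_{F'}(\Omega)=0$. By \eqref{eq:div}, $\nu_N=\mu_F$ on $\Omega$. By \eqref{eq:mass}, $\nu_N$ has no other mass.

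\emph{Step 2: for $t<1$, every Borel subset of $t\D$ is good.} Note that $\mu_F(t\D)<\infty$. Let $B,B'$ be good, with subspaces $N,N'$. The two expressions for $d(N,N')$ give
\[
\nu_{N\wedge N'}+\nu_{N\vee N'}=\nu_N+\nu_{N'}.
\]
The measure $\nu_{N\wedge N'}$ dominates $\nu_N$ and $\nu_{N'}$, and it is dominated both by their sum and by $\mu_F$. So it equals $\mu_F|_{B\cup B'}$, and then $\nu_{N\vee N'}=\mu_F|_{B\cap B'}$. If $B\subset B'$, comparing masses gives $N\wedge N'=N'$. Hence $N_B$ is unique and decreases as $B$ grows.

If good sets $B_n\subset t\D$ increase to $B$, then $\bigwedge_nN_{B_n}$ has codimension $\mu_F(B)$ in $H_+$, and its measure dominates every $\mu_F|_{B_n}$. If they decrease to $B$, then $\bigvee_nN_{B_n}$ has codimension $\mu_F(B)$, and its measure is dominated by every $\mu_F|_{B_n}$. In both cases $B$ is good. The good subsets of $t\D$ are thus closed under countable unions and intersections. By Step 1 they include the open sets, hence all Borel sets.

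\emph{Step 3: general $B$.} Put $N_t:=N_{B\cap t\D}=\Theta_tH_+$ and $N:=\bigwedge_{t<1}N_t\supset FH_+$. By \eqref{eq:kernel}, as $t\to1$ the functions $\Theta_t\Theta_t(a)^*$ converge in $L^2$ to a contraction $f_a\in H^\infty\cap N$, with $P_Nk_a=k_af_a$. The elements $\Theta_t(a)\Theta_t(a)^*$ decrease to $f_a(a)$. By (F1) and Lemma \ref{lem:inner},
\[
\tfrac12\log\Delta(f_a(a))=\lim_{t\to1}\log\Delta(\Theta_t(a))=\int_B\log|b_a|\,d\mu_F .
\]
Since $\Theta_t^*F\in H^\infty$ has norm $\|F\|$, the limit is at least $\log(\Delta(F(a))/\|F\|)$. Choose $a$ with $\Delta(F(a))>0$. By (F3), $f_a$ has dense range in $L^2$, so $N$ is full. Hence $N=\Theta H_+$ with $\Theta$ inner. By \eqref{eq:kernel}, $f_a(a)=\Theta(a)\Theta(a)^*$ for every $a$, which proves existence.

Let $\Theta'$ be another solution. Step 2, applied to $\Theta'$ and $B\cap t\D$, gives a member of $\mathscr D$ that contains $\Theta'H_+$. By uniqueness in Step 2 it is $N_t$. Hence $\Theta'=\Theta\Theta''$ with $\Theta''$ inner, and $\Delta(\Theta''(a))=1$ whenever $\Delta(F(a))>0$. So $\Theta''$ takes a unitary value inside $\D$, and is therefore constant.
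\end{proof}

\begin{Remark}\label{rem:HS}
Let $x\in\cR$ with $\|x\|<1$, and $F=z-x$. The map $f\mapsto\sum_jx^j\hat f(j)$ sends $H_+$ onto $L^2(\cR)$, has kernel $FH_+$, and intertwines $z$ with $x$. It takes $\Theta H_+$ to an $x$-invariant subspace whose quotient carries exactly the part of the Brown measure of $x$ lying in $B$. This is the existence assertion of \cite[Thm.~1.1]{HS}. We do not reprove the other results of that paper.
\end{Remark}

\section{The main theorems}

We first define degree, poles and zeroes over $\cR$. The image of a set or measure under $w\mapsto1/\bar w$ is marked by $\sharp$.

\begin{Definition}[Degree and poles]
The \emph{degree} of $F\in L^\infty$ is $\delta(F):=\rk(P_-FP_+)+\rk(P_-F^*P_+)$. If it is finite, we set
\begin{equation}\label{eq:pF}
p_F:=[H_+\vee FH_+:H_+]=\big[H_+:\{f\in H_+:Ff\in H_+\}\big],
\end{equation}
where the equality is Lemma \ref{lem:quasi}. The \emph{pole measure} of $F$ is $\pi_F:=p_F+(p_{F^*})^\sharp$. Its mass is $\delta(F)$.
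\end{Definition}

Computing $\Tr(X^*X)$ for the two Hankel operators $X$ in this definition gives
\begin{equation}\label{eq:sob}
\sum_{j}|j|\,\|\hat F(j)\|_2^2\le\|F\|^2\,\delta(F).
\end{equation}

\begin{Definition}[Spectrum and spectral factor]
A \emph{spectrum} is a nonzero positive $\Phi\in L^\infty$ of finite degree. A \emph{spectral factor} of $\Phi$ is a $W\in L^\infty$ of finite degree such that $W^*W=\Phi$ and $\overline{WL^2}=eL^2$ for a constant projection $e\in\cR$. It is \emph{minimal} if $\delta(W)=\frac12\delta(\Phi)$.
\end{Definition}

The condition on the range expresses full row rank, which is also assumed in \cite{BF2}. The projections $e$ of two factors are equivalent in $L^\infty$. They thus have the same centre-valued trace and are equivalent in $\cR$. After multiplication by a constant partial isometry, we may and do use the same $e$ for all factors of $\Phi$. Put
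\[
H:=eH_+,\qquad L_W:=\overline{WH_+},\qquad M_W:=\{f\in eL^2:W^*f\in H_+\}.
\]
To subspaces of $eL^2$ we apply \S II over the algebra $e\cR e$, with $H$ in place of $H_+$. We keep the trace $\tau$, which only rescales all measures by the same constant.

\begin{Lemma}\label{lem:factor}
Every spectrum $\Phi$ has a spectral factor. For every spectral factor $W$ we have $L_W,M_W\in\sL$ and
\[
p_W=d(L_W,H),\qquad p_{W^*}=d(H,M_W),\qquad p_\Phi=d(L_W,M_W).
\]
\end{Lemma}

\begin{proof}
Let $X\in L^\infty$ satisfy $X^*X=\Phi$. The subspaces $L:=\overline{XH_+}$ and $M:=\overline{XL^2}\ominus\overline{XH_-}$ are invariant, and $M$ is pure. Since $M\wedge L^\perp=0$, the projection $P_L$ maps $M\ominus(L\wedge M)$ injectively into $L\ominus(L\wedge M)$. Hence
\begin{equation}\label{eq:rLM}
r(M,L)\le r(L,M)=\rk(P_-X^*XP_+)=\tfrac12\delta(\Phi).
\end{equation}
By Lemma \ref{lem:beurling}, $L$ is pure.

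Take $X=\Phi^{1/2}$, and let $w$ project onto $L\ominus zL$. The operator $wXE_0$ has dense range in $L\ominus zL$. Let $v$ be the partial isometry in its polar decomposition, so that $v^*v=eE_0$ for a projection $e\in\cR$. Then $V:=\sum_nz^nvz^{-n}\in L^\infty$ maps $eL^2$ isometrically onto $\overline{XL^2}$, and $eH_+$ onto $L$. Thus $W:=V^*X$ satisfies $W^*W=\Phi$, $\overline{WL^2}=eL^2$ and $L_W=H$.

For any $W$ with the first two properties, $\delta(W)=r(L_W,H)+r(H,M_W)$, and \eqref{eq:rLM} applies to $L_W,M_W$. So the $W$ just constructed has finite degree. Whenever $\delta(W)$ is finite, the triangle inequality for $r$ gives $L_W,M_W\in\sL$.

The formulas for $p_W$ and $p_{W^*}$ are the two sides of \eqref{eq:pF}. Finally, $\Phi f\in H_+$ means $Wf\in M_W$, so \eqref{eq:pF} and Lemma \ref{lem:quasi} give $p_\Phi=[M_W\vee L_W:M_W]$.
\end{proof}

By \eqref{eq:tri}, $p_W+p_{W^*}\ge p_\Phi$, with equality exactly when $W$ is minimal.

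\begin{Definition}[Zeroes and regions]
The \emph{zero measure} of a spectral factor is $\zeta_W:=d(H,L_W)+d(M_W,H)^\sharp$. A Borel subset $\mathscr A$ of the Riemann sphere is \emph{unmixed} if $\mathscr A$ and $\mathscr A^\sharp$ partition the complement of $\T$.
\end{Definition}

\begin{Remark}
Let $\cR=\C^{n\times n}$ and $\tau=\frac1n\mathrm{tr}$. By Kronecker's theorem, finite degree means rational with no poles on $\T$, and $n\delta$ is the McMillan degree. If $L_W=UH$, then $W$ and $U$ have the same poles and zeroes in $\D$. Writing $H\vee L_W=\Theta_1^*H$ gives a coprime inner fraction $U=\Theta_1^*\Theta_2$. By Lemma \ref{lem:inner}, $d(L_W,H)$ and $d(H,L_W)$ count the zeroes of $\det\Theta_1$ and $\det\Theta_2$, with weight $1/n$. The exterior of the disc is treated symmetrically. So $n\pi_W$ and $n\zeta_W$ count the Smith--McMillan poles and zeroes of $W$ off $\T$, including those that occur at the same point.
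\end{Remark}

\begin{Theorem}\label{thm:main}
Let $\Phi$ be a spectrum over $(\cR,\tau)$, and let $\Ap,\Az$ be unmixed Borel sets.
\begin{enumerate}
\item There is a minimal spectral factor $W$ with $\pi_W(\Ap)=\zeta_W(\Az)=0$.
\item Let $W_1$ be any spectral factor, and put
\[
\eta:=\pi_{W_1}(\Ap)+\zeta_{W_1}(\Az)+\big(\delta(W_1)-\tfrac12\delta(\Phi)\big).
\]
Then $W_1=TW$, where $T$ is all-pass over $e\cR e$ and $\delta(T)\le\eta$. Moreover, for some constant unitary $u\in e\cR e$,
\[
\|W_1-uW\|_2^2\le2\eta\,\|\Phi\|.
\]
\end{enumerate}
In particular, the factor in 1) is unique up to a constant unitary on the left.
\end{Theorem}

\begin{proof}
The argument has three steps.
\begin{enumerate}[i)]
\item We identify spectral factors with subspaces $N\in\sL$. Poles and zeroes then describe the position of $N$ relative to two fixed subspaces $L,M$.
\item The regions divide $\D$ into four sets. We build a subspace that agrees on them with $L$, $M$, $L\vee M$ and $L\wedge M$, respectively.
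\item We bound the distance from any other $N$ to this subspace, one set at a time.
\end{enumerate}

i) Fix a spectral factor $W_0$, and let $L:=L_{W_0}$, $M:=M_{W_0}$. By polar decomposition, every spectral factor is $U^*W_0$ with $U$ all-pass over $e\cR e$. Its two subspaces are $U^*L$ and $U^*M$. By Lemma \ref{lem:factor} and its proof, $U^*W_0$ has finite degree exactly when $N:=UH$ belongs to $\sL$. Every $N\in\sL$ arises in this way, by Lemma \ref{lem:beurling}. The corresponding pole and zero measures are $p+(p')^\sharp$ and $s+(s')^\sharp$, where
\[
p:=d(L,N),\qquad p':=d(N,M),\qquad s:=d(N,L),\qquad s':=d(M,N).
\]
The measure $\kappa:=p+p'-d(L,M)$ is positive, and its mass is the degree in excess of $\frac12\delta(\Phi)$.

Define sets $B_j$, subspaces $K_j$ and measures $m_j$ as follows:
\[
\begin{array}{c|c|c|c}
j&B_j&K_j&m_j\\\hline
1&\D\cap\Ap\cap\Az&L&p+s\\
2&\D\setminus(\Ap\cup\Az)&M&p'+s'\\
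3&(\D\cap\Ap)\setminus\Az&L\vee M&p+s'\\
4&(\D\cap\Az)\setminus\Ap&L\wedge M&p'+s
\end{array}
\]
The $B_j$ partition $\D$. Since the regions are unmixed, the number $\eta$ of the factor attached to $N$ is
\begin{equation}\label{eq:eta}
\eta=\sum_{j=1}^4(m_j+\kappa)(B_j).
\end{equation}

ii) Every $K_j$ contains $K_4$. Write $K_j=U_jH$ and $K_4=U_j\Theta_jH$, with $\Theta_j$ inner. Apply Proposition \ref{prop:split} to $\Theta_j$ and $\D\setminus B_j$. With Lemmata \ref{lem:inner} and \ref{lem:calc}, this gives $N_j\in\sL$ such that $K_4\subset N_j\subset K_j$ and
\[
[K_j:N_j](B_j)=0,\qquad [N_j:K_4](\D\setminus B_j)=0 .
\]
Let $N_\circ:=N_1\vee N_2\vee N_3\vee N_4$. By monotonicity and \eqref{eq:sub},
\[
d(K_j,N_\circ)\le[K_j:N_j],\qquad d(N_\circ,K_j)\le\sum_{i\ne j}[N_i:K_4].
\]
Both measures vanish on $B_j$. By \eqref{eq:tri}, for every $J\in\sL$,
\begin{equation}\label{eq:agree}
d(J,N_\circ)=d(J,K_j)\quad\text{and}\quad d(N_\circ,J)=d(K_j,J)\qquad\text{on }B_j .
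\end{equation}
For $N=K_j$ we have $m_j=0$. We also have $\kappa=0$, because $d(L\vee M,M)=d(L,L\wedge M)=d(L,M)$. By \eqref{eq:eta} and \eqref{eq:agree}, the subspace $N_\circ=U_\circ H$ has $\eta=0$. So $W:=U_\circ^*W_0$ proves 1).

iii) Let $W_1=U^*W_0$ and $N=UH$. We claim that
\begin{equation}\label{eq:claim}
d(N,K_j)+d(K_j,N)\le m_j+\kappa,\qquad j=1,\dots,4 .
\end{equation}
For $j=1,2$ the left-hand side is $m_j$. For $j=3$, Lemma \ref{lem:calc} gives $d(K_3,N)\le p+s'=m_3$, and then
\[
d(N,K_3)=d(K_3,N)+\chi(N,M)-\chi(K_3,M)\le(p+s')+(p'-s')-d(L,M)=\kappa .
\]
For $j=4$ it gives $d(N,K_4)\le s+p'=m_4$, and then
\[
d(K_4,N)=d(N,K_4)+\chi(L,N)-\chi(L,K_4)\le(s+p')+(p-s)-d(L,M)=\kappa .
\]
This proves \eqref{eq:claim}. With $T:=U^*U_\circ$ we have $W_1=TW$, and \eqref{eq:eta}--\eqref{eq:claim} give
\[
\delta(T)=r(N_\circ,N)+r(N,N_\circ)\le\eta .
\]

Since $e\cR e$ is finite, $\hat T(0)=u|\hat T(0)|$ with $u$ unitary in $e\cR e$. As $\hat T(0)$ is a contraction, \eqref{eq:sob} yields
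\[
\|T-u\|_2^2=2\tau\big(e-|\hat T(0)|\big)\le2\tau\big(e-|\hat T(0)|^2\big)=2\sum_{j\ne0}\|\hat T(j)\|_2^2\le2\eta .
\]
Multiplying by $W$, whose norm is $\|\Phi\|^{1/2}$, completes the proof.
\end{proof}

\begin{Remark}
\leavevmode
\begin{enumerate}
\item The bound $\delta(T)\le\eta$ is attained, for instance when one simple zero of a scalar $W$ is reflected.
\item Theorem 1 of \cite{BF2} is the case $\eta=0$ for matrices. Indeed, the poles of the two real factors considered there form a finite set that misses $\T$ and contains no pair $w,1/\bar w$. So they avoid some unmixed Borel set, and the same holds for the zeroes. A constant unitary relating two real factors is real.
\item If $\Phi$ is a trigonometric polynomial of order $m$ and $\Ap=\D$, then $W$ is a polynomial of order at most $m$. Indeed, $p_W=0$ gives $W\in H^\infty$. Also $z^mL\subset M$ and $N_\circ\subset L\vee M$, so $z^mN_\circ\subset M$, that is, $z^mW^*\in H^\infty$. This is a Fej\'er--Riesz theorem over $\cR$ with zeroes avoiding any unmixed Borel set.
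\end{enumerate}
\end{Remark}

We turn to limits. If $\Phi$ is invertible in $L^\infty$, then $e=1$ and every spectral factor $W$ is invertible. The function $W^{-*}:=(W^*)^{-1}$ is a spectral factor of $\Phi^{-1}$, with the roles of $L_W$ and $M_W$ exchanged. By Lemma \ref{lem:factor} and the additivity of $\chi$,
\begin{equation}\label{eq:inv}
\zeta_W=\pi_{W^{-1}},\qquad p_{W^{-1}}+p_{W^{-*}}-p_{\Phi^{-1}}=p_W+p_{W^*}-p_\Phi .
\end{equation}
So $W^{-*}$ is minimal whenever $W$ is.

Families of elements of tracial algebras \emph{converge in $*$-distribution} if the trace of every word in the elements and their adjoints converges. Since $W$ is defined up to a left unitary, we consider the products $\hat W(i)^*\hat W(j)$, which do not depend on it.

\begin{Theorem}\label{thm:limit}
Let $\Phi_k$ be spectra over $(\cR_k,\tau_k)$, for example matrix spectra of growing size, and let $\Phi$ be a spectrum over $(\cR,\tau)$. Suppose that, for some $c>0$, all of them lie between $c^{-1}$ and $c$ and have degree at most $c$. Let $\Ap,\Az$ be unmixed Borel sets. Assume that
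\begin{enumerate}
\item $(\hat\Phi_k(j))_j$ converges in $*$-distribution to $(\hat\Phi(j))_j$;
\item $p_{\Phi_k}\to p_\Phi$ and $p_{\Phi_k^{-1}}\to p_{\Phi^{-1}}$ vaguely on $\D$;
\item $p_\Phi(\D\cap\partial\Ap)=p_{\Phi^{-1}}(\D\cap\partial\Az)=0$.
\end{enumerate}
Let $W_k$ and $W$ be the factors given by Theorem \ref{thm:main}. Then $(\hat W_k(i)^*\hat W_k(j))_{i,j}$ converges in $*$-distribution to $(\hat W(i)^*\hat W(j))_{i,j}$.
\end{Theorem}

\begin{proof}
Fix a word, and pass to a subsequence along which its trace converges. It suffices to identify the limit.

Passing to a further subsequence, we may assume that $p_{W_k}\to\nu$ and $p_{W_k^*}\to\nu'$ vaguely. By minimality and 2), $\nu+\nu'=p_\Phi$. The measure $\nu$ vanishes on the interior of $\D\cap\Ap$, and $\nu'$ on the interior of $\D\setminus\Ap$. By 3),
\begin{equation}\label{eq:null}
\nu(\D\cap\Ap)=\nu'(\D\setminus\Ap)=0 .
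\end{equation}
The map sending $w$ to the function $a\mapsto\log|b_a(w)|$ is continuous from $\D$ to $L^1(\D)$, and tends to $0$ as $|w|\to1$. The masses are bounded, so the potentials of $p_{W_k}$ and $p_{W_k^*}$ converge in $L^1(\D)$ to $g_\nu$ and $g_{\nu'}$. We may assume that they converge almost everywhere. We make the same arrangements for $W_k^{-1}$ and $W_k^{-*}$.

Let $\omega$ be a free ultrafilter and $\cR_\omega$ the tracial ultraproduct of the $\cR_k$. The ultraproduct of the algebras $L^\infty(\T)\bar\otimes\cR_k$ contains $L^\infty(\T)\bar\otimes\cR_\omega$ as the subalgebra generated by $z$ and $\cR_\omega$. If a sequence $F_k$ is bounded in norm and degree, then by \eqref{eq:sob} its Fourier tails are uniformly small in $L^2$. Its class $F_\omega$ therefore lies in this subalgebra. In particular we obtain $W_\omega$, its inverse, and $\Phi_\omega=W_\omega^*W_\omega$.

Let $\cR_0\subset\cR$ be generated by the coefficients of $\Phi$. By 1), $\cR_0$ embeds in $\cR_\omega$, preserving the trace and taking $\Phi$ to $\Phi_\omega$. Ranks and Brown measures do not change under such an embedding. So the factor of Theorem \ref{thm:main} computed over $\cR_0$ also serves over $\cR$ and over $\cR_\omega$, and we may take it as $W$.

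By \eqref{eq:pF} there are inner $\Theta_k$ with $W_k\Theta_k\in H^\infty$ and $[H_+:\Theta_kH_+]=p_{W_k}$. Their degrees are bounded, so $\Theta_\omega$ is inner and $W_\omega\Theta_\omega\in H^\infty$. By the equalities in \eqref{eq:dimK}, $\Theta_\omega H_+$ has finite codimension in $H_+$. The same applies to $W_k^*$, so $W_\omega$ has finite degree and is a spectral factor of $\Phi$.

Moreover, $p_{W_\omega}\le[H_+:\Theta_\omega H_+]$. By Lemma \ref{lem:inner} and the infimum formula for $\Delta$, for almost every $a$,
\[
g_{p_{W_\omega}}(a)\ge\log\Delta(\Theta_\omega(a))\ge\lim_{k\to\omega}\log\Delta(\Theta_k(a))=g_\nu(a).
\]
Likewise $g_{p_{W_\omega^*}}\ge g_{\nu'}$ almost everywhere. On the other hand, $p_{W_\omega}+p_{W_\omega^*}\ge p_\Phi=\nu+\nu'$. Since $\log|b_a|\le0$, this gives
\[
g_{p_{W_\omega}}+g_{p_{W_\omega^*}}\le g_\nu+g_{\nu'} .
\]
All these inequalities are therefore equalities almost everywhere. Hence $p_{W_\omega}=\nu$ and $p_{W_\omega^*}=\nu'$. So $W_\omega$ is minimal, and $\pi_{W_\omega}(\Ap)=0$ by \eqref{eq:null}.

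Apply the same argument to the minimal factors $W_k^{-*}$ of $\Phi_k^{-1}$, whose poles avoid $\Az^\sharp$ and whose degrees are bounded by \eqref{eq:rLM}. In view of \eqref{eq:inv}, it gives $\zeta_{W_\omega}(\Az)=0$. By Theorem \ref{thm:main} over $\cR_\omega$, we have $W_\omega=uW$ with $u$ a constant unitary. Thus $\hat W_\omega(i)^*\hat W_\omega(j)=\hat W(i)^*\hat W(j)$ for all $i,j$, which identifies the limit.
\end{proof}

\begin{Remark}
Let $x\in\cR$ be injective with $\|x\|<1$, and let $\Phi=(z-x)^*(z-x)$. Then $p_\Phi$ is the unit mass at $0$, and $z-x$ is a minimal factor with $(z-x)^{-*}\in H^\infty$. By Remark \ref{rem:HS} and \eqref{eq:inv}, $p_{\Phi^{-1}}$ is the Brown measure of $x$. Take $\Ap=\D$.
\begin{enumerate}
\item In \eqref{eq:ginibre}, almost surely $\|X_k\|\to2$ and $X_k$ converges in $*$-distribution to a circular element, which is injective. Its eigenvalue distribution converges almost surely to the Brown measure of that element, the uniform law on $\D$ \cite{Geman,HP,TV}. By Theorem \ref{thm:limit}, the factors converge almost surely for every $\Az$ whose boundary has zero area.
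\item Assumption 2) cannot be dropped. Let $x_k=\frac12+\frac14S_k$, where $S_k$ is the $k\times k$ nilpotent shift for odd $k$ and the cyclic shift for even $k$. Then $S_k$ converges in $*$-distribution to a Haar unitary. With $\Az=(\D\setminus\{\frac12\})\cup\{2\}$, all the other assumptions hold. The factor is $z-x_k$ for odd $k$ and $1-zx_k^*$ for even $k$. So $\|\hat W_k(0)\|_2^2$ has the two limit points $5/16$ and $1$.
\end{enumerate}
\end{Remark}

\section{Conclusions}

For bounded spectra of finite degree, two unmixed regions and minimality determine a spectral factor even when poles and zeroes form a continuum. The regions need only be measurable, and the error bound does not involve the size of the coefficients. Under the assumptions of Theorem \ref{thm:limit}, this factor is the limit of its finite-size counterparts.

We have not treated unbounded spectra, which correspond to poles on the unit circle, or spectra of infinite degree. Proposition \ref{prop:split} allows infinite zero mass and may be a starting point for the latter. The proof of Theorem \ref{thm:limit} gives no rate of convergence, and we do not know one even for \eqref{eq:ginibre}.

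\end{document}
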